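# A Short Analysis of Best-Arm Identification in Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poiani, Jourdan, Kaufmann and Degenne (2025) proved that the asymptotic cost of identifying the best arm of a unimodal bandit depends on at most three arms. They also proved that their Top Two algorithm, UniTT, nearly attains this cost, with a guarantee valid at every confidence level. We give short proofs of both results. For UniTT, an algebraic identity caps how often each challenger is selected, and summing the caps bounds the stopping time. The proof does not need the leader to stabilize or the empirical allocation to converge. It recovers all three original bounds with their constants, and it removes the dependence on the smallest optimal weight.

## 1 INTRODUCTION

In best-arm identification (BAI), a learner faces $K\ge2$ distributions with unknown means $\mu=(\mu_i)_{i\in[K]}$. It samples one arm $I_t$ per round, and at a stopping time $\tau_\delta$ it names the arm it believes to have the largest mean. The problem is *unimodal* when $\mu$ is known to lie in
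$$\mathcal S=\{\lambda \mid \exists i\in[K],\ \lambda_1\le\dots\le\lambda_{i-1}<\lambda_i>\lambda_{i+1}\ge\dots\ge\lambda_K\}.$$
A strategy is *$\delta$-correct* if, on each such instance, it returns a wrong arm with probability at most $\delta\in(0,1)$. Its cost is $\mathbb E[\tau_\delta]$.

Poiani et al. (2025) initiated the study of this fixed-confidence problem. Their Theorem 3.7 bounds the cost of the UniTT algorithm for every $\delta$, and nearly matches both of their lower bounds. Our main purpose is to give a simpler proof of that theorem.

**Related Work.** Top Two algorithms are due to Russo (2016). Their first non-asymptotic analysis, by Jourdan and Degenne (2023), loses a factor $2$ in the leading term. Poiani et al. (2025) analyze UniTT by three separate arguments. The first treats a best arm with one neighbor. The second treats two neighbors by a clipped pigeonhole argument, and keeps the factor $2$. The third removes that factor. It constructs a time after which the leader is always correct, then a time after which no over-sampled arm is the challenger, and then bounds the empirical allocation from both sides.

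Nguyen and Dam (2026) obtain the exact leading constant for another Top Two rule on Bernoulli arms, also through a stabilization time. Balagopalan et al. (2026) use the UniTT bound in the fixed-budget setting. We know of no other proof of it.

Several of our ingredients are borrowed. Counting the rounds where concentration fails, and bounding the pulls of a wrong optimistic leader, follow Auer et al. (2002a). Jourdan and Degenne (2023) compare the true cost of the challenger with the stopping threshold at its last selection, an idea they trace to Locatelli et al. (2016). Poiani et al. (2025) compare the challenger with an under-sampled neighbor. Our addition is to combine these two comparisons within a single round, through identity (5) below.

**Contributions.** **(1)** We prove Theorem 3.7 of Poiani et al. (2025) in full (Theorem 3.2), as a consequence of one sharper inequality (Theorem 3.3). The sample complexity analysis uses only the Gaussian tail bound, counting and Jensen's inequality. **(2)** We give short proofs of the two lower bounds against which it is measured, namely their sparsity theorem and their worst-case bound (Theorems 2.1 and 2.2). No lemma of Poiani et al. (2025) is used. We do not revisit their Track-and-Stop algorithms.

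**Setting and Notation.** The best arm is $\star$, the gaps are $\Delta_i=\mu_\star-\mu_i$, and the neighbors of $i$ are $\mathcal N(i)=\{i-1,i+1\}\cap[K]$. The probability simplex is $\triangle_K$. In Section 2.1, the arms come from a one-parameter exponential family with means in an open interval, and $d$ is the KL divergence as a function of the means. Elsewhere, the arms are Gaussian with unit variance.

## 2 LOWER BOUNDS

### 2.1 Dependence on the Instance

Let $\mathrm{Alt}(\mu)$ be the set of unimodal instances whose best arm is not $\star$. By the change-of-measure bound of Garivier and Kaufmann (2016), every $\delta$-correct strategy satisfies
$$\mathbb E[\tau_\delta]\ge T^\star(\mu)\log\frac1{2.4\delta},\qquad T^\star(\mu)^{-1}=\sup_{\omega\in\triangle_K}\ \inf_{\theta\in\mathrm{Alt}(\mu)}\sum_k\omega_kd(\mu_k,\theta_k).\tag{1}$$
Set $g_i(\omega)=\inf_{x\in(\mu_i,\mu_\star)}\{\omega_\star d(\mu_\star,x)+\omega_id(\mu_i,x)\}$.

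**Theorem 2.1.** *For every $\mu\in\mathcal S$ and every $\omega\in\triangle_K$,*
$$\inf_{\theta\in\mathrm{Alt}(\mu)}\sum_k\omega_kd(\mu_k,\theta_k)=\min_{i\in\mathcal N(\star)}g_i(\omega).$$
*Hence $T^\star(\mu)^{-1}$ is the supremum of $\min_{i\in\mathcal N(\star)}g_i(\omega)$ over the allocations supported on $\{\star\}\cup\mathcal N(\star)$.*

The second claim is Theorem 2.2 of Poiani et al. (2025), who obtain it by perturbing optimal allocations. The first claim holds at every allocation, so no perturbation is needed.

### 2.2 Dependence on the Number of Arms

**Theorem 2.2.** *In instance $i$, let arm $i$ have mean $\Delta>0$ and the other arms mean $0$. If $\delta\le1/4$, every $\delta$-correct strategy satisfies $\frac1K\sum_i\mathbb E_i[\tau_\delta]\ge K/(24\Delta^2)$.*

This is Theorem 2.3 of Poiani et al. (2025), with $24$ in place of $64$.

## 3 ALGORITHM

We recall UniTT, with the parameters of the original theorem, and then state its guarantees.

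**Notation.** Rounds $1,\dots,K$ pull each arm once. For $t>K$, let $N_i(t)$ and $\hat\mu_i(t)$ be the number and the average of the samples of arm $i$ before round $t$. The evidence that $i$ beats $j$ is
$$W_t(i,j)=\frac{(\hat\mu_i(t)-\hat\mu_j(t))_+^2}{2\,(1/N_i(t)+1/N_j(t))}.$$

### 3.1 Recommendation and Stopping Rules

The algorithm stops at
$$\tau_\delta=\inf\Big\{t>K\ \Big|\ \max_{i}\min_{j\in\mathcal N(i)}W_t(i,j)\ge c(t-1,\delta)\Big\}\tag{2}$$
and returns a maximizing arm $i$. The threshold is
$$c(t,\delta)=2\,\mathcal C_G\Big(\tfrac12\log\tfrac{K-1}\delta\Big)+4\log\big(4+\log\tfrac t2\big),\qquad \mathcal C_G(x)=\inf_{\lambda\in(1/2,1)}\frac{g_G(\lambda)+x}\lambda,$$
where $g_G(\lambda)=2\lambda-2\lambda\log(4\lambda)+\log\zeta(2\lambda)-\frac12\log(1-\lambda)>0$. It is positive, increasing and concave in $t\ge2$. Poiani et al. (2025) print a coefficient $2$ before $\log\zeta$. That only raises the threshold, and our proofs apply to either version.

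**Lemma 3.1.** *Under any sampling rule, (2) is $\delta$-correct.*

### 3.2 Top Two Algorithm

Let $\Theta_t=\prod_i\big[\hat\mu_i(t)\pm\sqrt{5.28\log t/N_i(t)}\,\big]$, which corresponds to $\gamma_1=\gamma_2=1.2$ in the original notation. UniTT selects a leader and a challenger,
$$B_t\in\arg\max_i\sup_{\lambda\in\Theta_t\cap\mathcal S}\lambda_i,\qquad C_t\in\arg\min_{j\in\mathcal N(B_t)}W_t(B_t,j).$$
Our analysis allows any tie-breaking, and any leader when $\Theta_t\cap\mathcal S$ is empty.

The choice between the two arms tracks the proportion $\beta=1/2$. On the $m$-th selection of an ordered pair, the challenger is pulled if it was pulled at most $m/2$ times in the earlier selections of that pair. Otherwise the leader is pulled. The successive selections of $(B_t,C_t)=(i,j)$ therefore pull
$$j,\ j,\ i,\ j,\ i,\ j,\ i,\ \dots\tag{3}$$

#### 3.2.1 Non-asymptotic Guarantees

Let $n=|\mathcal N(\star)|\in\{1,2\}$, $H=\sum_{i\ne\star}\Delta_i^{-2}$ and $\Delta_{\min}=\min_{i\ne\star}\Delta_i$. The characteristic time $T=T^\star_{1/2}(\mu)$ is defined by
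$$\frac2T=\max\Big\{\min_{j\in\mathcal N(\star)}\frac{\Delta_j^2}{2+1/\omega_j}\ \Big|\ \omega_j>0,\ \sum_{j\in\mathcal N(\star)}\omega_j=\frac12\Big\}.$$
In the analysis of UniTT, $(\omega_j)$ denotes the maximizer and $a=\min_j\omega_j$. For $z>0$ and $y\ge1$, let $h_1(z,y)$ be the largest solution $x$ of $x=z\log x+y$. Given $\epsilon\in(0,1]$ and $\gamma\in(0,a)$, the quantities in the original statement are
$$\begin{aligned}
T_0(\delta;\kappa)&=\sup\Big\{t\ \Big|\ t\le\kappa(1+\epsilon)T\big(\sqrt{c(t-1,\delta)}+\sqrt{3.2\log t}\big)^2\Big\},\\
C_{\mu,1}&=\max\{h_1(338H/\epsilon,\,48K/\epsilon),\ (4/\epsilon)^6\},\\
C_{\mu,2}&=(6D/(a-\gamma)+2)/\epsilon,\\
D&=h_1\big(13T/\gamma^2,\ (L+4)r(\gamma)/(a-\gamma)\big),\qquad r(\gamma)=1+2/(\sqrt{1+2\gamma}-1),\\
L&=\max\{h_1(96(H+34\Delta_{\min}^{-2}),\,26K),\ (2/\epsilon)^6\}.
\end{aligned}$$

**Theorem 3.2** (Poiani et al., 2025, Theorem 3.7). *UniTT is $\delta$-correct. For every $\mu\in\mathcal S$, we have $\mathbb E[\tau_\delta]\le T_\mu(\delta)+15K$ for a time $T_\mu(\delta)$ such that, for all $\epsilon\in(0,1]$ and $\gamma\in(0,a)$:*

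- *(a) $\limsup_{\delta\to0}T_\mu(\delta)/\log(1/\delta)\le T$;*
- *(b) $T_\mu(\delta)\le\max\{T_0(\delta;n),\,C_{\mu,1}\}$;*
- *(c) if $n=2$, then $T_\mu(\delta)\le\max\{T_0(\delta;(1-\gamma/a)^{-1}),\,C_{\mu,2}\}$.*

When $n=2$, the original statement uses two different times for (b) and (c), with asymptotic constants $2T$ and $T/(1-\gamma/a)$. Here the following time serves for both.

**Theorem 3.3.** *Let $\rho(t)=43H\log t+15K$ and $F=\min\{F_1,F_2\}$, where*
$$\begin{aligned}
F_1(t)&=nT\big(\sqrt{c(t-1,\delta)}+\sqrt{3.2\log t}\big)^2+\rho(t),\\
F_2(t)&=T\big(\sqrt{c(t-1,\delta)}+3\sqrt{3.2\log t}\big)^2+3\rho(t).
\end{aligned}$$
*Let $T_\mu(\delta)$ be the largest integer $t>K$ with $t\le F(t)$. Then $\mathbb E[\tau_\delta]\le T_\mu(\delta)+1$.*

**Dependence on the Smallest Weight.** For $n=2$, bound (b) loses a factor $2$, while $C_{\mu,2}$ in (c) is at least of order $a^{-3}$. The function $F_2$ has leading constant $T$ and does not involve $a$, so neither loss is necessary.

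#### 3.2.2 Proof Sketch of Theorem 3.3

Each ratio in the definition of $T$ increases continuously from $0$ with its weight, so the maximizer makes them all equal to $2/T$. We can thus write $T$ times the noiseless evidence from $x$ samples of $\star$ and $y$ samples of $j$ as
$$\varphi_j(x,y):=\frac{T\Delta_j^2}{2(1/x+1/y)}=\frac{2+1/\omega_j}{1/x+1/y}.\tag{4}$$
This function increases in both arguments, and $\varphi_j(x,2\omega_jx)=2x$. For $z=\varphi_j(x,y)$, clearing denominators gives
$$\frac y{\omega_j}=z+\frac yx\,(z-2x).\tag{5}$$

Consider a round with leader $\star$ and challenger $j$, and ignore error terms. Each rule of the algorithm controls one part of (5). The stopping rule gives $z\le Tc(t-1,\delta)$. Tracking gives $y\le x$. The challenger has the least evidence among the neighbors, which gives $z\le2x$. Hence $y\le\omega_jTc(t-1,\delta)$. The neighbors receive half of the samples and their weights sum to $1/2$, so $t\le Tc(t-1,\delta)$. Appendix D carries out this computation with the error terms.

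## 4 PERSPECTIVES

To bound the stopping time of UniTT, it is enough to bound the counts of the challengers from above, and one round at a time suffices for that. Identity (5) relies on the Gaussian form of the evidence. We leave open whether a similar inequality gives equally short analyses for other exponential families or for adaptive proportions.

## A OUTLINE

Appendix B proves Theorems 2.1 and 2.2. Appendix C proves Lemma 3.1. Appendix D, which does not rely on Appendix B, proves Theorem 3.3 and deduces Theorem 3.2.

## B LOWER BOUNDS

### B.1 Proof of Theorem 2.1

We use that $d(m,\cdot)$ is continuous, vanishes at $m$, and increases away from $m$.

*Lower bound.* Let $\theta\in\mathrm{Alt}(\mu)$. The neighbor $i$ of $\star$ on the side of the mode of $\theta$ satisfies $\theta_i\ge\theta_\star$. Project both values onto $[\mu_i,\mu_\star]$, then lower $\theta_i$ to $\theta_\star$. Neither step increases $d(\mu_i,\theta_i)$ or $d(\mu_\star,\theta_\star)$. So the cost of $\theta$ is at least $g_i(\omega)$.

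*Upper bound.* Let $j$ be a neighbor of $\star$ with the largest mean. For $k\in\mathcal N(\star)$, $y\in[\mu_j,\mu_\star)$ and small $\eta>0$, replacing $(\mu_\star,\mu_k)$ by $(y,y+\eta)$ gives a unimodal vector with mode $k$. Letting $\eta\to0$, the infimum over $\mathrm{Alt}(\mu)$ is at most $\omega_\star d(\mu_\star,y)+\omega_kd(\mu_k,y)$.

Now fix $i\in\mathcal N(\star)$ and $x\in(\mu_i,\mu_\star)$. If $x\ge\mu_j$, take $(k,y)=(i,x)$. Otherwise take $(k,y)=(j,\mu_j)$, which costs $\omega_\star d(\mu_\star,\mu_j)\le\omega_\star d(\mu_\star,x)$. In both cases the infimum is at most $\omega_\star d(\mu_\star,x)+\omega_id(\mu_i,x)$. This proves the identity.

Finally, moving all the weight outside $\{\star\}\cup\mathcal N(\star)$ to $\star$ does not decrease $g_i(\omega)$ for any $i\in\mathcal N(\star)$. ∎

### B.2 Proof of Theorem 2.2

For $K=2$, we have $T^\star(\mu)=8/\Delta^2$ and (1) suffices. For $K\ge3$, we compare with the law $\mathbb P_0$ under which all means are zero, as in Auer et al. (2002b).

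Let $x=K/(4\Delta^2)$, and let $E_i$ be the event that the strategy stops by time $x$ and returns $i$. Let $m_i$ be the expected number of pulls of $i$ by time $x$ under $\mathbb P_0$. Correctness with Markov's inequality, and then Pinsker's inequality, give
$$\tfrac34-\mathbb E_i[\tau_\delta]/x\le\mathbb P_i(E_i)\le\mathbb P_0(E_i)+\tfrac\Delta2\sqrt{m_i}.$$
The events $E_i$ are disjoint and $\sum_im_i\le x$, so the right side averages to at most $1/K+1/4$. Therefore $\frac1K\sum_i\mathbb E_i[\tau_\delta]\ge x(\frac12-\frac1K)\ge x/6$. ∎

## C STOPPING RULE

The argument is the standard one, also used by Poiani et al. (2025). The threshold is built on Theorem 9 of Kaufmann and Koolen (2021): for unit-variance Gaussian arms, any sampling rule, fixed arms $i\ne j$ and $x>0$,
$$\mathbb P\Big(\exists t>K:\sum_{k\in\{i,j\}}\Big[\tfrac{N_k(t)}2(\hat\mu_k(t)-\mu_k)^2-2\log(4+\log N_k(t))\Big]\ge2\,\mathcal C_G(x/2)\Big)\le e^{-x}.$$

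*Proof of Lemma 3.1.* Each arm $i\ne\star$ has a neighbor $j$ with $\mu_j\ge\mu_i$. By Cauchy–Schwarz, $W_t(i,j)\le\sum_{k\in\{i,j\}}\frac{N_k(t)}2(\hat\mu_k(t)-\mu_k)^2$. By concavity, the two iterated logarithms above sum to at most $4\log(4+\log\frac{t-1}2)$. Taking $x=\log\frac{K-1}\delta$ shows that $i$ is returned with probability at most $\delta/(K-1)$. ∎

## D UNIMODAL TOP TWO

### D.1 Good Rounds

Draw the successive rewards of each arm in advance, and let the sampling rule run forever. Call a round $s>K$ *good* if $\mu\in\Theta_s$ and
$$\Big|\sqrt{TW_s(\star,j)}-\sqrt{\varphi_j(N_\star(s),N_j(s))}\Big|\le\sqrt{3.2\,T\log s}\quad\text{for all }j\in\mathcal N(\star).\tag{6}$$
Let $V$ be the total number of rounds $s>K$ that are not good.

**Lemma D.1.** $\mathbb E[V]\le4.5K$.

*Proof.* A standard Gaussian $Z$ satisfies $\mathbb P(|Z|>u)\le e^{-u^2/2}$. A union bound over the arms and their possible counts gives $\mathbb P(\mu\notin\Theta_s)\le Ks\cdot s^{-2.64}$.

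If (6) fails for $j$, then
$$|\hat\mu_\star(s)-\hat\mu_j(s)-\Delta_j|>\sqrt{6.4\,(1/N_\star(s)+1/N_j(s))\log s}.$$
There are at most two neighbors and at most $s^2/2$ pairs of counts, so (6) fails with probability at most $s^2\cdot s^{-3.2}$. Hence
$$\mathbb E[V]\le\sum_{s\ge2}(Ks^{-1.64}+s^{-1.2})\le2K+5\le4.5K.\qquad∎$$

### D.2 Counting the Rounds

This subsection is deterministic. Fix a sample path and an integer $t$ with $K<t\le\tau_\delta$. Set
$$b=\sqrt{3.2\,T\log t},\qquad A=\sqrt{Tc(t-1,\delta)}+b,\qquad R=43H\log t+6K+2V.$$
For $j\in\mathcal N(\star)$, let $q_j(s)$ be the number of good rounds $u<s$ with $(B_u,C_u,I_u)=(\star,j,\star)$. Let $q(s)=\sum_jq_j(s)$. The first lemma shows that these counters account for about half of the time.

**Lemma D.2.** *For $K<s\le t$ and $j\in\mathcal N(\star)$,*
$$N_\star(s)\ge q(s),\qquad N_j(s)\ge q_j(s),\qquad s\le2q(s)+R-4.$$

*Proof.* The first inequality is immediate, and the second follows from the pattern (3).

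Let $P$ be the number of rounds $K<u<s$ in which the leader is pulled. By (3), a pair that has produced $p$ pulls of its leader has been selected at most $2p+2$ times. There are $2(K-1)$ pairs, so $s-1\le K+2P+4(K-1)$.

In a good round $u<s$ with $B_u=I_u=i\ne\star$, we have $\mu\in\Theta_u\cap\mathcal S$. The choice of the leader then gives
$$\mu_\star\le\sup_{\lambda\in\Theta_u\cap\mathcal S}\lambda_i\le\mu_i+2\sqrt{5.28\log t/N_i(u)},$$
so $N_i(u)\le21.12\,\Delta_i^{-2}\log t$. As $N_i(u)$ takes distinct positive integer values in these rounds, the same quantity bounds their number. Thus $P\le q(s)+21.12H\log t+V$, and the third inequality follows. ∎

The second lemma caps each counter.

**Lemma D.3.** *If $s<t$ is a good round with $(B_s,C_s)=(\star,j)$, then*
$$q_j(s)\le\omega_jM,\qquad\text{where }M=\min\{nA^2,\ (A+2b)^2+2R\}.$$

*Proof.* Let $x=q(s)$ and $y=q_j(s)$. We may assume $y>0$, and we set $z=\varphi_j(x,y)$. Since $y\le x$, identity (5) gives
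$$y/\omega_j\le z+(z-2x)_+.\tag{7}$$
By Lemma D.2, (6) and the choice of the challenger,
$$\sqrt z\le\sqrt{TW_s(\star,j)}+b=\min_{k\in\mathcal N(\star)}\sqrt{TW_s(\star,k)}+b.\tag{8}$$

The algorithm has not stopped at round $s$, so (8) gives $\sqrt z\le A$. If $n=1$, then $y=x$ and $\omega_j=1/2$, so $y/\omega_j=z\le A^2$. If $n=2$, then (7) gives $y/\omega_j\le2z\le2A^2$. This is the first bound.

By Lemma D.2, the numbers $N_\star(s)$ and $\sum_{k\in\mathcal N(\star)}N_k(s)$ are both at least $x$, and their sum is at most $s\le2x+R$. So both are at most $x+R$. Since $\sum_k2\omega_k=1$, some neighbor $k$ has $N_k(s)\le2\omega_k(x+R)$. For this neighbor,
$$\varphi_k(N_\star(s),N_k(s))\le\varphi_k\big(x+R,\,2\omega_k(x+R)\big)=2x+2R.$$
Now (8) and (6) give $\sqrt z\le\sqrt{2x+2R}+2b$, whence $2x+2R\ge(\sqrt z-2b)_+^2\ge z-4b\sqrt z$. Substituting in (7),
$$y/\omega_j\le z+4b\sqrt z+2R\le(A+2b)^2+2R.\qquad∎$$

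### D.3 Proof of Theorem 3.3

By Lemma D.3, before time $t$ the counter $q_j$ can increase only while it is at most $\omega_jM$. Hence $q_j(t)\le\omega_jM+1$, and summing over $j$ gives $2q(t)\le M+4$. By Lemma D.2, every integer $t$ with $K<t\le\tau_\delta$ therefore satisfies
$$t\le M+R=\min\{nA^2+R,\ (A+2b)^2+3R\}.\tag{9}$$

The map $(u,v)\mapsto(\sqrt u+\sqrt v)^2=u+v+2\sqrt{uv}$ is concave and increasing in each argument. So $F_1$ and $F_2$ are concave on $[K+1,\infty)$. The two bounds in (9) are $F_1(t)$ and $F_2(t)$ with $6K+2V$ in place of $15K$, and $\mathbb E[6K+2V]\le15K$ by Lemma D.1. Take $t=\tau_\delta\wedge m$ for an integer $m>K$. Jensen's inequality, applied to each bound, yields
$$\mathbb E[\tau_\delta\wedge m]\le F\big(\mathbb E[\tau_\delta\wedge m]\big).$$

Since $F$ is concave, sublinear and at least $15K$, the set $\{u\ge K+1\mid u\le F(u)\}$ is a bounded interval containing $K+1$. Its largest integer is $T_\mu(\delta)$. Thus $\mathbb E[\tau_\delta\wedge m]\le T_\mu(\delta)+1$, and we let $m\to\infty$. ∎

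### D.4 Proof of Theorem 3.2

Given Lemma 3.1 and Theorem 3.3, it remains to compare $t=T_\mu(\delta)$ with the original constants. We know that $t\le F(t)$. By the definition of $h_1$, every $x>h_1(z,y)$ satisfies $x>z\log x+y$. In particular, $h_1(z,y)\ge y$.

**(a)** Fix $\eta\in(0,1)$. Taking $\lambda$ close to $1$ in the definition of $\mathcal C_G$ gives $F_2(t)\le(1+\eta)T\log(1/\delta)+\eta t+O(1)$, with a constant independent of $t$ and $\delta$. The limit superior is thus at most $T(1+\eta)/(1-\eta)$. Let $\eta\to0$.

**(b)** Suppose that $t>T_0(\delta;n)$. Then $t\le F_1(t)\le t/(1+\epsilon)+\rho(t)$, so
$$t\le2\rho(t)/\epsilon=(86H\log t+30K)/\epsilon.$$
Hence $t\le h_1(338H/\epsilon,48K/\epsilon)\le C_{\mu,1}$.

**(c)** Let $\kappa=(1-\gamma/a)^{-1}$, and suppose that $t>T_0(\delta;\kappa)$. Apply $(u+v)^2\le\kappa u^2+(a/\gamma)v^2$ to $F_2$, with $v=2\sqrt{3.2\log t}$. This gives
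$$t\le\frac t{1+\epsilon}+\psi(t),\qquad\text{where }\psi(t)=(12.8\,Ta/\gamma+129H)\log t+45K.$$
So $\psi(t)/t\ge\epsilon/2$. The definitions of $D$ and $L$, together with $D\ge L$, give
$$D\ge13T\gamma^{-2}\log D,\qquad D\ge96H\log D+26K,\qquad D\ge(2/\epsilon)^6\ge24/\epsilon.$$
The first two inequalities yield $\psi(D)\le3D$. By the third, $t_1=24D/\epsilon$ is at most $D^2$, so $\psi(t_1)\le2\psi(D)\le\epsilon t_1/4$. As $\psi(u)/u$ decreases for $u\ge3$, we obtain $t<t_1$. Finally, $t_1\le C_{\mu,2}$ because $a\le1/4$ when $n=2$. ∎
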